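\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{{\rm tr}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\title{A short proof of the variance bound for Gaussian simulation via randomized dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Kahal\'e's estimator of \(E(g(X))\), for a Gaussian vector \(X\) in dimension \(d\), which redraws the principal components of \(X\) at different rates. We prove its variance bound from first principles, under the original hypotheses and with the original constant. The proof consists of one covariance inequality and one geometric series.
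\end{abstract}
Keywords: Gaussian vectors, Monte Carlo simulation, randomized dimension reduction, principal components analysis, covariance inequality

\section{Introduction}
Many simulation problems, such as the pricing of options on several assets \citep{glasserman2004}, amount to computing \(E(g(X))\), where \(X\sim N(0,M)\) has a large dimension \(d\). One usually writes \(X=AU\), where \(U\sim N(0,I_d)\) and \(A\) is a \(d\times d\) matrix with
\begin{equation}\label{eq:aat}
AA^T=M.
\end{equation}
For a general \(A\), each independent sample then costs order \(d^2\) operations, whereas redrawing one component of \(U\) and updating \(X\) costs only \(O(d)\). The randomized dimension reduction method (RDR) of \citet{kahale2020} takes advantage of such cheap updates. \citet{kahale2023} combines it with principal components analysis (PCA) and obtains an unbiased estimator with expected cost \(O(d^2)\). The main theorem of that paper states that, if \(g\) satisfies a mean-square Lipschitz condition with constant \(\kappa\), the variance is at most \(2\kappa^2(\sum_j\sqrt{\lambda_j})^2/d\), where the \(\lambda_j\)'s are the eigenvalues of \(M\).

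The only earlier proof that we know of relies on the general theory of RDR, which is expressed through the sequence \(C(i)=\var(E(g(AU)\mid U_{i+1},\dots,U_d))\). That proof imports two results from \citet{kahale2020}: a bound on the variance of RDR in terms of the differences \(C(i)-C(i+1)\), and a bound on \(C(i)\) in terms of approximations by functions of \(i\) variables. It then bounds \(C(i)\) by a matrix calculation. Since upper bounds cannot be substituted directly into differences, it also needs a summation by parts and the monotonicity of the redrawing probabilities.

This paper proves the theorem directly. Our starting point is that the covariance between two iterates is bounded by a sum with one term for each component of \(U\) that they share. Such a sum can be averaged term by term, so all we need to know about the algorithm is the probability that a single component is left untouched for \(m\) steps. The sequence \(C(i)\), the two imported results and the summation by parts are no longer needed.

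The covariance bound combines two earlier ideas. Subtracting independent random offsets from the two arguments of a covariance is the device that \citet{owen2013} introduced to estimate small Sobol' indices, and \citet{kahale2020} uses it to estimate \(C(i)\) numerically. Our offsets are obtained by setting the shared components to zero, which is the truncation used in \citet[Lemma 4.1]{kahale2023}.

Section~\ref{se:algo} recalls the algorithm and Section~\ref{se:bounds} gives the proof. Subsection~\ref{sub:basket}, on which the proof does not depend, shows that another choice of offsets removes an eigenvalue assumption from the Basket option example of \citet{kahale2023}.

\section{Reminder on the algorithm}\label{se:algo}
Let \(M\) be a positive definite \(d\times d\) matrix, as in \citet[Section 4]{kahale2023}, and let \(X\sim N(0,M)\). Fix a \(d\times d\) matrix \(A\) satisfying \eqref{eq:aat}. Its columns \(a_1,\dots,a_d\) are nonzero, and \(\|a_j\|^2=(A^TA)_{jj}\). Let \(g:\mathbb{R}^d\to\mathbb{R}\) be a Borel function that can be evaluated in \(O(d)\) operations, with \(E(g(X)^2)<\infty\), and put \(\mu:=E(g(X))\).

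Given \(1=q_0\ge q_1\ge\dots\ge q_{d-1}>0\), set
\begin{equation}\label{eq:n}
n:=\biggl\lceil\frac{d}{q_0+\dots+q_{d-1}}\biggr\rceil .
\end{equation}
Let \(N_1,\dots,N_{n-1}\) be independent random elements of \(\{1,\dots,d\}\), with \(\Pr(N_k\ge j)=q_{j-1}\) for \(1\le j\le d\). The algorithm GRDR of \citet{kahale2023} runs as follows, all Gaussian draws being independent of each other and of the \(N_k\)'s.
\begin{enumerate}
\item Draw \(V^{(1)}\sim N(0,I_d)\) and compute \(X^{(1)}:=AV^{(1)}\).
\item For \(k=1,\dots,n-1\), form \(V^{(k+1)}\) by replacing the first \(N_k\) components of \(V^{(k)}\) with new standard Gaussian draws, and compute \(X^{(k+1)}:=AV^{(k+1)}\) as
\[
X^{(k)}+\sum_{j\le N_k}\bigl(V^{(k+1)}_j-V^{(k)}_j\bigr)a_j.
\]
\item Return \(f_n:=\bigl(g(X^{(1)})+\dots+g(X^{(n)})\bigr)/n\).
\end{enumerate}
Conditionally on the \(N_k\)'s, each \(V^{(k)}\) has law \(N(0,I_d)\), so each \(g(X^{(k)})\) has conditional mean \(\mu\). In particular, \(E(f_n)=\mu\).

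Let \(T\) be the expected number of arithmetic operations, \(A\) and \(q\) being given. Obtaining \(g(X^{(1)})\) takes \(O(d^2)\) operations, and obtaining \(g(X^{(k+1)})\) takes \(O(dN_k)\) more. Since \(E(N_k)=q_0+\dots+q_{d-1}\), it follows from \eqref{eq:n} that
\begin{equation}\label{eq:T}
T\le c\bigl(d^2+d(n-1)(q_0+\dots+q_{d-1})\bigr)\le 2cd^2,
\end{equation}
where \(c\) is a constant.

\section{Bounding the variance}\label{se:bounds}
Write \(B\preccurlyeq B'\) when \(B'-B\) is positive semi-definite. For \(\kappa>0\), the function \(g\) is called \((\kappa,M)\)-Lipschitz \citep{kahale2019,kahale2023} if
\begin{equation}\label{eq:lip}
E\bigl((g(W)-g(W'))^2\bigr)\le\kappa^2E\bigl(\|W-W'\|^2\bigr)
\end{equation}
whenever \(W\) and \(W'\) are centered, jointly Gaussian, and satisfy \(\cov(W)\preccurlyeq M\) and \(\cov(W')\preccurlyeq M\). We use the convention \(0^0=1\).

\begin{lemma}\label{le:cov}
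If \(g\) is \((\kappa,M)\)-Lipschitz then, for \(1\le k\le l\le n\),
\[
\cov\bigl(g(X^{(k)}),g(X^{(l)})\bigr)\le\kappa^2\sum_{j=1}^d\|a_j\|^2(1-q_{j-1})^{l-k}.
\]
\end{lemma}
\begin{proof}
We first work conditionally on \(N_1,\dots,N_{n-1}\). This fixes the set \(J\) of components that are not redrawn in passing from \(V^{(k)}\) to \(V^{(l)}\). Then \(X^{(k)}=Z+Y\) and \(X^{(l)}=Z+Y'\), where
\[
Z:=\sum_{j\in J}V^{(k)}_ja_j,\qquad
Y:=\sum_{j\notin J}V^{(k)}_ja_j,\qquad
Y':=\sum_{j\notin J}V^{(l)}_ja_j.
\]
These centered Gaussian vectors are built from disjoint sets of draws, and so are independent. As \(\cov(Y)=\cov(Y')=M-\cov(Z)\preccurlyeq M\), inequality \eqref{eq:lip} applies to the pairs \((Z+Y,Y)\) and \((Z+Y',Y')\). In particular, \(g(Y)\) and \(g(Y')\) are square-integrable. We have
\begin{align}
\cov\bigl(g(Z+Y),g(Z+Y')\bigr)
&=\cov\bigl(g(Z+Y)-g(Y),\;g(Z+Y')-g(Y')\bigr)\nonumber\\
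&\le\kappa^2E(\|Z\|^2)=\kappa^2\sum_{j\in J}\|a_j\|^2.\label{eq:shared}
\end{align}
The first line holds because each of the three added terms is a covariance of independent variables. The second follows from the Cauchy--Schwarz inequality and \eqref{eq:lip}.

Now average \eqref{eq:shared} over \(N_1,\dots,N_{n-1}\). Since both conditional means equal \(\mu\), the left-hand side averages to the unconditional covariance. On the right-hand side, \(j\in J\) if and only if \(N_k,\dots,N_{l-1}\) are all less than \(j\), which has probability \((1-q_{j-1})^{l-k}\).
\end{proof}

For every \(k\) and \(0<p\le1\), we have \(\sum_{l=1}^n(1-p)^{|l-k|}\le2\sum_{m\ge0}(1-p)^m=2/p\). Hence, if \(g\) is \((\kappa,M)\)-Lipschitz,
\begin{equation}\label{eq:var}
\var(f_n)=\frac1{n^2}\sum_{k,l=1}^n\cov\bigl(g(X^{(k)}),g(X^{(l)})\bigr)
\le\frac{2\kappa^2}{n}\sum_{j=1}^d\frac{\|a_j\|^2}{q_{j-1}}.
\end{equation}

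\subsection{A general matrix \(A\)}
It only remains to insert the value of \(q\) in \eqref{eq:var}.

\begin{theorem}[{\citealp[Theorem 4.1]{kahale2023}}]\label{th:gen}
Let \(g\) be \((\kappa,M)\)-Lipschitz, let \(A\) satisfy \eqref{eq:aat} with \(\|a_1\|\ge\dots\ge\|a_d\|\), and take \(q_{j-1}=\|a_j\|/\|a_1\|\) for \(1\le j\le d\). Then \(T\le2cd^2\) and
\[
\var(f_n)\le\frac{2\kappa^2}{d}\biggl(\sum_{j=1}^d\|a_j\|\biggr)^2.
\]
\end{theorem}
\begin{proof}
The bound on \(T\) is \eqref{eq:T}. Put \(s:=\sum_j\|a_j\|\). The last sum in \eqref{eq:var} equals \(\|a_1\|s\), and \(n\ge d\|a_1\|/s\) by \eqref{eq:n}. Thus \(\var(f_n)\le2\kappa^2s^2/d\).
\end{proof}

\subsection{The PCA matrix}
Write \(M=Q\Lambda Q^T\), where \(Q\) is orthogonal and \(\Lambda\) is diagonal with entries \(\lambda_1\ge\dots\ge\lambda_d>0\). We now obtain the main theorem.

\begin{theorem}[{\citealp[Theorem 4.2]{kahale2023}}]\label{th:pca}
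Let \(g\) be \((\kappa,M)\)-Lipschitz. Take \(A=Q\sqrt\Lambda\), and \(q_{j-1}=\sqrt{\lambda_j/\lambda_1}\) for \(1\le j\le d\). Then \(T\le2cd^2\) and
\[
\var(f_n)\le\frac{2\kappa^2}{d}\biggl(\sum_{j=1}^d\sqrt{\lambda_j}\biggr)^2.
\]
\end{theorem}
\begin{proof}
Here \(AA^T=M\) and \(\|a_j\|=\sqrt{\lambda_j}\), so Theorem~\ref{th:gen} applies.
\end{proof}

\begin{remark}
The proof of \eqref{eq:var} makes no use of the ordering of the components. It remains valid if the sets of components redrawn at the successive steps are arbitrary random sets, independent of each other and of the Gaussian draws, each containing \(j\) with probability \(q_{j-1}>0\).
\end{remark}

\subsection{The Basket option revisited}\label{sub:basket}
In the first line of \eqref{eq:shared}, any square-integrable functions of \(Y\) and of \(Y'\) can serve as offsets. Conditional means, also considered by \citet{owen2013}, lead to a bound in terms of the gradient of \(g\). For this purpose only, we use the Gaussian Poincar\'e inequality \citep[Section 1.6]{bogachev1998}: if \(\xi\sim N(0,I_m)\), \(\varphi:\mathbb{R}^m\to\mathbb{R}\) is locally Lipschitz and \(\varphi(\xi)\) is square-integrable, then \(\var(\varphi(\xi))\le E(\|\nabla\varphi(\xi)\|^2)\). \citet{sobol2009} and \citet{lamboni2013} give similar derivative bounds for Sobol' indices.

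\begin{proposition}\label{pr:grad}
Let \(g\) be locally Lipschitz, with \(G:=E(\|\nabla g(X)\|^2)<\infty\). Take \(A=Q\sqrt\Lambda\), and \(q_{j-1}=\lambda_j/\lambda_1\) for \(1\le j\le d\). Then \(T\le2cd^2\) and \(\var(f_n)\le2G\,\tr(M)/d\).
\end{proposition}
\begin{proof}
The bound on \(T\) is \eqref{eq:T}. Put \(w_j:=E((a_j^T\nabla g(X))^2)\). The vectors \(a_j/\sqrt{\lambda_j}\) form an orthonormal basis, so \(\sum_jw_j/\lambda_j=G\).

Condition on \(N_1,\dots,N_{n-1}\) as in Lemma~\ref{le:cov}, and use the offsets \(h(Y)\) and \(h(Y')\), where \(h(y):=E(g(Z+y))\). They are square-integrable by Jensen's inequality. Since \((Z,Y)\) and \((Z,Y')\) have the same law, the Cauchy--Schwarz inequality gives
\[
\cov\bigl(g(Z+Y),g(Z+Y')\bigr)\le E\bigl((g(Z+Y)-h(Y))^2\bigr)\le\sum_{j\in J}w_j.
\]
For the last step, apply the Poincar\'e inequality to the variables \(V^{(k)}_j\), \(j\in J\), with \(Y\) fixed, and then integrate over \(Y\). This is \eqref{eq:shared} with \(w_j\) in place of \(\kappa^2\|a_j\|^2\), so the derivation of \eqref{eq:var} yields
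\[
\var(f_n)\le\frac2n\sum_{j=1}^d\frac{w_j}{q_{j-1}}=\frac{2\lambda_1G}{n}.
\]
Finally, \(n\ge d\lambda_1/\tr(M)\) by \eqref{eq:n}.
\end{proof}

In the Basket option example of \citet[Subsection 4.3]{kahale2023}, \(M\) is a correlation matrix and \(g=\max(\psi,0)\), where
\[
\psi(x):=\frac1d\sum_{i=1}^d\exp\Bigl(\sigma_i\sqrt t\,x_i-\frac{\sigma_i^2t}{2}\Bigr)-Ke^{-rt}.
\]
Here \(K\) is the strike, \(r\) the interest rate and \(t\) the maturity, and the volatilities \(\sigma_i\) are at most a constant \(\sigma\). Almost everywhere \(\|\nabla g\|\le\|\nabla\psi\|\), and each component of \(X\) is standard Gaussian. Therefore
\[
G\le\frac1{d^2}\sum_{i=1}^d\sigma_i^2t\,e^{\sigma_i^2t}\le\frac{\sigma^2t\,e^{\sigma^2t}}{d}.
\]
As \(\tr(M)=d\), the parameters of Proposition~\ref{pr:grad} give \(\var(f_n)\le2\sigma^2t\,e^{\sigma^2t}/d\) for every positive definite correlation matrix. With the parameters of Theorem~\ref{th:pca}, \citet{kahale2023} obtains variance \(O(1/d)\) under the assumption that \(\lambda_i/\lambda_1=O(i^{\gamma})\) for some \(\gamma<-2\).

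\end{document}
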